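\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb R}
\def\cL{\mathcal L}
\def\cW{\mathcal W}
\DeclareMathOperator{\vol}{vol}

\title[Reaction mechanisms in a vibrating environment]{Reaction mechanisms in a vibrating environment and stability of parallel transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Farber, Kurz and Pillin model the response of an autonomous system to a moving environment by an infinitesimal lifting function on a fibre bundle. We ask whether this response can be continuous with respect to uniform convergence of the motions of the environment, with no control on their velocities. For smooth Ehresmann connections this is known to force flatness. We prove that every smooth fibre bundle nevertheless carries a $1/2$-H\"older Ehresmann connection whose lifts are continuous in this sense at each path of finite $s$-variation with $s<2$. If continuity is required only at rectifiable paths, the connection can have any prescribed concave modulus of continuity weaker than the Lipschitz one. Both limits are sharp: a complete connection is flat if its lifts are continuous at all $1/2$-H\"older paths, or if it is locally Lipschitz and its lifts are continuous at all Lipschitz paths.
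\end{abstract}

\maketitle

\section{Autonomous systems in a vibrating environment}

\subsection{}\label{sec:camera} Imagine a camera which must keep a flying object in the centre of its picture. The object dictates the line of sight, and the camera chooses its angle of roll about this line. An obvious rule is never to roll. Suppose, however, that the line of sight runs many times around a circle of small radius $\delta$. Each revolution turns the picture by about $\pi\delta^2$, and after $\delta^{-2}$ revolutions it is upside down. A vibration of arbitrarily small amplitude has produced a large effect. In this paper we ask whether some other rule is free of this defect.

\subsection{} We use the language of Farber, Kurz and Pillin \cite{FKP}. The states of the environment form a space $B$, the joint states of the system and the environment form a space $E$, and $p:E\to B$ is a fibre bundle. For the camera it is $SO(3)\to S^2$.

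The paper \cite{FKP} describes the response of the system in two ways. A {\it lifting function} assigns to a path $\gamma$ in $B$ and an initial state $e$ a path $L(e,\gamma)$ in $E$ covering $\gamma$. It is continuous in the compact-open topology, so it ignores small vibrations, but it may use the future of $\gamma$. An {\it infinitesimal lifting function}, or {\it infinitesimal reaction mechanism}, computes the velocity of the system from the present state and the present velocity of the environment. It needs no memory and no prediction, but the measurements are assumed to be exact, see \cite[\S 4.1]{FKP}. This suggests the following question:

\medskip
{\it Which bundles admit an infinitesimal reaction mechanism whose lifts depend continuously on the path in the compact-open topology?}
\medskip

\subsection{} The classical results recalled in \S\ref{sec:known} suggest that only flat bundles do. We show that {\it all} smooth bundles do, provided that the mechanism is allowed to be non-Lipschitz and continuity is required at paths of finite length or, more generally, of finite $s$-variation with $s<2$ (Theorem \ref{thm:main}). The perturbed paths may be arbitrarily long and fast. The mechanism is linear, i.e.\ it is an Ehresmann connection, and its lifts are unique. Theorem \ref{thm:flat} shows that, for connections, neither proviso can be dropped.

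\section{Stable reaction mechanisms}

This section contains the definitions and a discussion of earlier work.

\subsection{} Let $p:E\to B$ be a smooth locally trivial bundle with connected base and with fibre $F$ of dimension $q\ge1$. The manifolds need not be compact. They have no boundary unless stated otherwise. We write $I=[0,1]$.

An infinitesimal lifting function \cite[\S 4.2]{FKP} is a continuous map $\cL:E\times_BTB\to TE$ with $\cL(e,X)\in T_eE$ and $dp(\cL(e,X))=X$. A {\it lift} of a piecewise smooth path $\gamma:I\to B$ is a piecewise $C^1$ path $x:I\to E$ covering $\gamma$ and satisfying
$$\dot x=\cL(x,\dot\gamma).$$
We call $\cL$ {\it complete} if lifts exist for all such $\gamma$ and all initial points. We call it a {\it connection} if it is linear in $X$; thus a connection is only assumed to be continuous. A complete connection is {\it flat} if the end point of a lift depends only on its initial point and on the homotopy class of $\gamma$ relative to its ends.

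\begin{definition}\label{def:stable}
A complete infinitesimal lifting function is stable at a continuous path $\gamma:I\to B$ if for every $e\in p^{-1}(\gamma(0))$ there is a path $L(e,\gamma)$ in $E$ with the following property. Whenever piecewise smooth paths $\gamma_k$ converge uniformly to $\gamma$, and $x_k$ are lifts of $\gamma_k$ with $x_k(0)\to e$, the paths $x_k$ converge uniformly to $L(e,\gamma)$.
\end{definition}

Taking constant sequences, we see that stability at a piecewise smooth path implies that its lift from $e$ is unique and equals $L(e,\gamma)$.

\subsection{} Fix proper embeddings $B\subset\R^\mu$ and $\iota:E\to\R^\nu$, and identify $E$ with its image in $\R^\mu\times\R^\nu$ under $(p,\iota)$. We write $e=(b,z)$ and denote by $V_e\subset\R^\nu$ the vertical tangent space. The symbol $|\cdot|$ stands for the maximum norm and the associated operator norm; orthogonal projections and volumes are Euclidean. A connection has the form
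$$\cL_A(e,X)=(X,A(e)X),\qquad A:E\to {\rm Hom}(\R^\mu,\R^\nu),$$
where we let $A(e)$ vanish on the orthogonal complement of $T_bB$. We refer to $A$ itself as the connection.

A {\it modulus} is a nondecreasing concave function $\omega:(0,\infty)\to(0,\infty)$ tending to $0$ at $0$. The connection is {\it of class $C^\omega$} if on each compact set $|A(e)-A(e')|\le C\omega(|e-e'|)$ for some $C$. For $s\ge 1$ the {\it $s$-variation} of a continuous path is
$$\sup_{t_0<\dots<t_N}\Big(\sum_j|\gamma(t_{j+1})-\gamma(t_j)|^s\Big)^{1/s}.$$
It is nonincreasing in $s$, and it is finite for $1/s$-H\"older paths. The paths of finite $1$-variation are the rectifiable paths. These classes of connections and of paths do not depend on the embeddings.

\subsection{}\label{sec:known} For smooth coefficients, stability is well understood. Doss \cite{Do} and Sussmann \cite{Su} proved that a differential equation driven by a path depends continuously on it in the uniform norm when the driving vector fields commute. Krasnosel'ski\u\i\ and Pokrovski\u\i\ \cite{KP} call this property vibro-correctness and relate it to the Frobenius condition. When the fields do not commute, fast oscillations create a drift along their brackets, as in \S\ref{sec:camera}; see \cite{FO} for general results. Hence a complete smooth connection which is stable at the constant paths is flat. Rough path theory \cite{FV} restores continuity by strengthening the topology on the paths. We keep the uniform topology and change the connection.

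In topology, transitive rules for lifting all continuous paths were studied by Schlesinger \cite{Sc} and West \cite{We}. For a principal connection with a Lie structure group there is an immediate obstruction, even if the connection is only continuous. The holonomies of the loops in a small ball form a subgroup. Stability at the constant path makes this subgroup small, and a Lie group has no small subgroups. Our connections must therefore break the symmetry of the fibre.

Parts of the smooth theory are known to survive below Lipschitz regularity. Yao \cite{Ya} proved the Frobenius theorem for log-Lipschitz distributions, and T\"ureli \cite{Tu} proved a ball-box theorem for a class of non-differentiable ones. Theorem \ref{thm:main} shows that the implication from stability to flatness already fails in the log-Lipschitz class. We know of no earlier example of a non-flat connection which is stable at all smooth paths.

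\subsection{} The usual averaging argument shows that nonlinearity in $X$ is of no help.

\begin{proposition}\label{prop:affine}
If a complete infinitesimal lifting function $\cL$ is stable at every smooth path, then $\cL(e,X)$ is affine in $X$. If in addition $\cL(e,0)=0$ for all $e$, then $\cL$ is a connection.
\end{proposition}

\begin{proof}
Take a chart around $b=p(e)$ and two constant vectors $X_0,X_1$ in it. Let $\gamma$ be a smooth path equal to $b+t(X_0+X_1)/2$ on a short interval $[0,t_1]$. Divide this interval into $2k$ equal parts. Let $\gamma_k$ start at $b$, have velocities $X_0$ and $X_1$ alternately on these parts, and agree with $\gamma$ after $t_1$. The lifts of $\gamma_k$ from $e$ converge uniformly to the lift $x$ of $\gamma$. Passing to the limit in their integral equations gives
$$x(t)=e+\frac12\int_0^t\big(\cL(x,X_0)+\cL(x,X_1)\big),\qquad t\le t_1.$$
Differentiating at $t=0$, we find that $\cL(e,\cdot)$ preserves midpoints. Being continuous, it is affine.
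\end{proof}

The proof also applies when $F$ has boundary. In particular, adding the ``moving away manoeuvre'' of \cite[\S4.7]{FKP} to a connection never gives a mechanism which is stable at all smooth paths.

\section{Existence of stable reaction mechanisms}

\subsection{} The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$, and put
$$S_\omega=\{s\in[1,2);\ \omega(t)/t^{1/s}\to\infty \mbox{ as } t\to 0\}.$$
Every smooth locally trivial bundle admits a complete connection $A$ of class $C^\omega$ which is stable at every path having finite $s$-variation for some $s\in S_\omega$.

If the fibre is compact, then for any smooth connection $A_1$ and any $\eta>0$ one can arrange that $A-A_1$ is bounded by $\eta$ and has modulus of continuity $\eta\omega$.
\end{theorem}

The set $S_\omega$ is an interval containing $1$. Thus there is a log-Lipschitz connection which is stable at all rectifiable paths. For $1/2\le\alpha<1$ there is an $\alpha$-H\"older connection which is stable at all paths of finite $s$-variation with $s<1/\alpha$. In particular, a single $1/2$-H\"older connection serves all $s<2$.

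The idea of the proof is as follows. Over a ball of radius $r$ a smooth connection is flat up to an error of order $r^2$. If $h\gg r^2$, a perturbation of size $r$ and of slope $r/h$ makes it tangent to the sides of a family of boxes of width $r$ and height $h$. No vibration inside the ball, however long, can then displace the system by more than a multiple of $h$. A path of finite $s$-variation passes through $O(r^{-s})$ boxes, so the total error is small if $h\ll r^s$. Both conditions on $h$ can be met when $s<2$. We repeat the perturbation at a rapidly decreasing sequence of scales, in the manner of Nash \cite{Na}, keeping all the boxes built earlier.

\subsection{Walls} For a smooth function $f$ on $\R^\mu\times\R^\nu$ and $e\in E$, let $d^V_ef$ be the restriction of $d_ef$ to $V_e$.

\begin{definition}
A wall is a pair $(f,W)$, where $W\subset E$ is closed and $f$ is a smooth function on $\R^\mu\times\R^\nu$ vanishing on $W$. A wall system is a locally finite family of walls such that, for every $e\in E$, the covectors $d^V_ef$ of the walls containing $e$ are linearly independent. A connection $A$ is tangent to the system if $df(\cL_A(e,X))=0$ for every wall $(f,W)$, every $e\in W$ and every $X\in T_{p(e)}B$.
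\end{definition}

We shall use the following {\it non-crossing property}. Suppose that a smooth connection is tangent to a wall system, and that a wall $W$ coincides with $E\cap f^{-1}(0)$ near a point $e\in W$. If a lift $x$ passes through $e$ at time $t_*$, then $x(t)\in W$ for all $t$ near $t_*$. Indeed, $W$ is a regular level set near $e$, so that $|\frac d{dt}f(x)|\le C|f(x)|$ there, and Gronwall's inequality applies.

The first walls only prevent escape to infinity. They are the tubes of del Hoyo \cite{dH}, whose construction we recall.

\begin{lemma}\label{lm:tubes}
There are a wall system $\cW_1$ and a smooth connection $A_1$ tangent to it, with the following property. For every continuous $\gamma:I\to B$ and $e\in p^{-1}(\gamma(0))$ there are $\delta_0>0$ and a compact set $Z\subset E$ such that, for any smooth connection tangent to $\cW_1$, the lift of any piecewise smooth path $\delta_0$-close to $\gamma$, from any point $\delta_0$-close to $e$, exists on $I$ and lies in $Z$. If $F$ is compact, $\cW_1$ may be empty and $A_1$ arbitrary.
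\end{lemma}

\begin{proof}
For compact $F$ the map $p$ is proper and there is nothing to prove. In general, take a locally finite family of compact sets $D_i\subset B$ whose interiors cover $B$, each lying in a trivialising open set. A proper smooth function $g:F\to[0,\infty)$ induces a function $g_i$ near $p^{-1}(D_i)$. For a regular value $c$ of $g$ the tube $p^{-1}(D_i)\cap\{g_i=c\}$ is compact, and it misses any given compact set if $c$ is large. Running through all pairs $(i,j)$ of indices, choose regular values $c_{ij}\ge j$ so that the tubes are pairwise disjoint. They form a wall system. Near a point of a tube take the product connection of its trivialisation, away from the tubes take any smooth connection, and glue by a partition of unity. This gives $A_1$.

For a smooth connection tangent to the tubes, a lift lying over the interior of $D_i$ cannot leave the compact set $p^{-1}(D_i)\cap\{g_i\le c_{ij}\}$. Divide $I$ into finitely many closed intervals, each mapped by $\gamma$ into the interior of some $D_i$, and apply this remark to them in succession.
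\end{proof}

The next lemma is the inductive step of the construction.

\begin{lemma}\label{lm:step}
Let $A$ be a smooth connection tangent to a wall system $\cW$, and let $K\subset E$ be compact. There are constants $C,\theta_0>0$ such that, whenever $0<h\le r$ and $r^2/h\le\theta_0$, there exist a wall system $\cW'\supset\cW$ and a smooth connection $A'$ tangent to it with the following properties:
\begin{enumerate}
\item[(a)] $A'-A$ is bounded by $Cr$ and has Lipschitz constant at most $Cr/h$.
\item[(b)] Let $x=(\gamma,z)$ be a lift on $[t_0,t_1]$ for any smooth connection tangent to $\cW'$. If $x(t_0)\in K$ and $|\gamma(t)-\gamma(t_0)|\le r$ on $[t_0,t_1]$, then on this interval
\begin{equation}\label{eq:conf}
\big|z(t)-z(t_0)-A(x(t_0))(\gamma(t)-\gamma(t_0))\big|\le 5h.
\end{equation}
\end{enumerate}
\end{lemma}

The length of $\gamma$ does not appear in (b). We prove the lemma in the Appendix.

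\subsection{} We also need two standard facts. First, a polygon inscribed in a path of $s$-variation at most $V$ has $s$-variation at most $3V$, see \cite[Chapter 5]{FV}. The second fact is due to Lyons \cite{Ly}.

\begin{theorem}[See \cite{FV}, Theorem 10.26]\label{thm:young}
Let $\hat A:\R^\mu\times\R^\nu\to{\rm Hom}(\R^\mu,\R^\nu)$ be smooth with compact support, let $1\le s<2$ and $V>0$. There is $\Lambda\ge1$ such that, for every polygonal path $\gamma:I\to\R^\mu$ of $s$-variation at most $V$, the map $z(0)\mapsto z(1)$ defined by $\dot z=\hat A(\gamma,z)\dot\gamma$ is $\Lambda$-Lipschitz.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\it Construction.} Let $0<\eta\le1$. Choose a nondecreasing sequence $s_n\in S_\omega$ such that every $s\in S_\omega$ satisfies $s\le s_n$ for large $n$. Put $K_n=\{e\in E;\ |e|\le n\}$. Start with $A_1,\cW_1$ from Lemma \ref{lm:tubes}, and suppose that $A_n,\cW_n$ have been constructed.

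Let $\hat A_n$ be a smooth compactly supported map on $\R^\mu\times\R^\nu$ equal to $A_n$ on $K_n$. Let $M_n\ge1$ bound both its norm and its Lipschitz constant. Let $\Lambda_n$ be given by Theorem \ref{thm:young} for $\hat A_n$, $s=s_n$ and $V=n$. Let $C_n,\theta_n$ be given by Lemma \ref{lm:step} for $A_n,\cW_n,K_n$. Set
$$\varepsilon_n=\frac1{n\Lambda_n},\qquad h_n=\varepsilon_nr_n^{s_n},$$
where $r_n\in(0,1/n]$ is so small that
\begin{gather}
r_n^2/h_n\le\min\{\theta_n,\ (2M_n)^{-2}\},\label{eq:c1}\\
C_nr_n\le 2^{-n}\eta\, \exp(-mM_m)\quad\mbox{for all } m\le n,\label{eq:c2}\\
2C_n(t/\varepsilon_n)^{1/s_n}\le2^{-n}\eta\,\omega(t)\quad\mbox{for all } 0<t\le h_n.\label{eq:c3}
\end{gather}
Condition (\ref{eq:c1}) can be met because $s_n<2$, and (\ref{eq:c3}) because $s_n\in S_\omega$. Since $h_n\le r_n$, Lemma \ref{lm:step} provides $A_{n+1}$ and $\cW_{n+1}$.

By (\ref{eq:c2}) the $A_n$ converge uniformly to a connection $A$, and
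\begin{equation}\label{eq:fast}
|A-A_m|\le\eta\exp(-mM_m).
\end{equation}
At two points at distance $t$ the values of $A_{n+1}-A_n$ differ by at most $2C_nr_n\min\{1,t/h_n\}$. For $t\le h_n$ we have
$$r_nt/h_n\le r_n(t/h_n)^{1/s_n}=(t/\varepsilon_n)^{1/s_n}.$$
By (\ref{eq:c3}) and the monotonicity of $\omega$, the difference is at most $2^{-n}\eta\omega(t)$ for all $t$. Hence $A-A_1$ has modulus of continuity $\eta\omega$, and $A$ is of class $C^\omega$.

\smallskip
{\it Lifts of piecewise smooth paths.} Let $\gamma$ be piecewise smooth of length $\ell$, and let $x_m$ be its $A_m$-lift from a point $e$. By Lemma \ref{lm:tubes} the $x_m$ lie in one compact set, so they are uniformly Lipschitz. A subsequence converges, and its limit is an $A$-lift. Thus $A$ is complete.

Let $x$ be any $A$-lift of $\gamma$ from $e$. For large $m$ both $x$ and $x_m$ lie in $K_m$, and (\ref{eq:fast}) with Gronwall's inequality gives
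$$|x-x_m|\le \ell\exp((\ell-m)M_m)\to0.$$
So $A$-lifts are unique and are the uniform limits of the $A_m$-lifts with the same initial point. For $m>n$ the connection $A_m$ is tangent to $\cW_{n+1}$. Therefore the $A$-lifts satisfy the conclusion of Lemma \ref{lm:tubes}. For every $n$ they also satisfy Lemma \ref{lm:step}(b) with the data $A_n,K_n,r_n,h_n$.

\smallskip
{\it Stability.} Let $\gamma$ have $s$-variation at most $V$, where $s\in S_\omega$ and $V\ge1$. Let $e=(\gamma(0),z_0)\in E$, and take $Z,\delta_0$ from Lemma \ref{lm:tubes}. Fix any $n$ with $Z\subset K_n$, $s_n\ge s$ and $n\ge3V$. Write $r=r_n$, $h=h_n$ and $\delta=\min\{\delta_0,r^2\}$. By (\ref{eq:c1}) we have $r\le1/4$ and $\delta\le h$.

Put $t_0=0$. Let $t_{j+1}$ be the first time after $t_j$ at which $|\gamma(t)-\gamma(t_j)|=r/2$, or $1$ if there is no such time. The process stops at $t_N=1$, where $(N-1)(r/2)^{s_n}\le V^{s_n}$. Hence
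\begin{equation}\label{eq:N}
Nr^{s_n}\le1+4V^2.
\end{equation}
For $t\in[t_j,t_{j+1}]$ let $\Phi_{j,t}:\R^\nu\to\R^\nu$ be the solution map of $\dot z=\hat A_n(b,z)\dot b$ along the straight segment from $\gamma(t_j)$ to $\gamma(t)$. Then
\begin{equation}\label{eq:euler}
\big|\Phi_{j,t}(z)-z-\hat A_n(\gamma(t_j),z)(\gamma(t)-\gamma(t_j))\big|\le M_n^2r^2.
\end{equation}
Define $y:I\to\R^\nu$ by $y(0)=z_0$ and $y(t)=\Phi_{j,t}(y(t_j))$ on $[t_j,t_{j+1}]$.

Now let $(\gamma',z')$ be any $A$-lift with $|\gamma'-\gamma|\le\delta$ on $I$ and $|z'(0)-z_0|\le\delta$. It lies in $K_n$, and $|\gamma'(t)-\gamma'(t_j)|\le r/2+2\delta\le r$ on $[t_j,t_{j+1}]$. Thus (\ref{eq:conf}) applies on this interval, and we may write $\hat A_n$ for $A_n$ in it. Replacing $\gamma'$ by $\gamma$ in that inequality costs at most $3M_n\delta$. Together with (\ref{eq:euler}) and (\ref{eq:c1}) this gives
$$|z'(t)-\Phi_{j,t}(z'(t_j))|\le5h+4M_n^2r^2\le6h.$$
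A composition of consecutive maps $\Phi$ is the solution map along a polygon inscribed in $\gamma$. This polygon has $s_n$-variation at most $3V\le n$, so the composition is $\Lambda_n$-Lipschitz. Adding up the propagated errors and using (\ref{eq:N}), we obtain
$$\sup_I|z'-y|\le\Lambda_n(\delta+6Nh)\le\frac{7(1+4V^2)}n.$$
The path $y$ does not depend on $(\gamma',z')$, and $n$ may be arbitrarily large. Hence every sequence $x_k$ as in Definition \ref{def:stable} is uniformly Cauchy. Interlacing two such sequences shows that they have the same limit.
\end{proof}

\subsection{} We can now compare the two notions of \cite{FKP}. Let $\mathcal P\subset B^I$ be the set of paths having finite $s$-variation for some $s\in S_\omega$, with the compact-open topology.

\begin{corollary}
The lifts of the connection of Theorem \ref{thm:main} extend to a continuous map $L:E\times_B\mathcal P\to E^I$ with $L(e,\gamma)(0)=e$ and $p\circ L(e,\gamma)=\gamma$. This map commutes with restriction to subintervals and with reversal of paths. The transport $e\mapsto L(e,\gamma)(1)$ is a homeomorphism between fibres.
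\end{corollary}

\begin{proof}
Let $(e_k,\gamma_k)\to(e,\gamma)$. By stability at $\gamma_k$ there is a lift $x_k$ of a smooth path within $1/k$ of $L(e_k,\gamma_k)$. By stability at $\gamma$ we have $x_k\to L(e,\gamma)$. This proves continuity. Restrictions and reversals of lifts are lifts, and this property passes to the limit. The reversed path gives the inverse of the transport.
\end{proof}

\subsection{} Theorem \ref{thm:main} also holds when $F$ has boundary. Double $E$ along $\partial E$ using a fibrewise collar. In Lemma \ref{lm:tubes} for the double, use trivialisations preserving $\partial E$, take the $c_{ij}$ regular also for $g|_{\partial F}$, and add $\partial E$ to $\cW_1$ as one more wall. All the connections $A_n$ are then tangent to $\partial E$, and lifts starting in $E$ stay in $E$. In the last statement of the theorem $A_1$ must be tangent to $\partial E$, as is every connection in the sense of \cite{FKP}.

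\section{Two cases when stability forces flatness}

\subsection{} In this section we show that the conditions $\omega(t)/t\to\infty$ and $s<2$ are both needed.

\begin{theorem}\label{thm:flat}
A complete connection is flat in each of the following cases:
\begin{enumerate}
\item[(a)] it is locally Lipschitz and stable at every Lipschitz path;
\item[(b)] it is stable at every $1/2$-H\"older path.
\end{enumerate}
\end{theorem}

In case (a) the curvature is only a bounded measurable function. Repeating one small loop, as in \S\ref{sec:camera}, may then bring the system to a place where the curvature vanishes, and the drift stops. We therefore consider all ways of mixing small loops with horizontal travel at once.

\begin{proof}[Proof of (a)]
Work in fibred coordinates $x=(b,z)$, and let $H_i$ be the horizontal lift of $\partial/\partial b_i$. The brackets $[H_i,H_j]$ exist almost everywhere and are vertical. If they vanish almost everywhere in each chart, the horizontal distribution is tangent to a foliation, by the Frobenius theorem for Lipschitz fields \cite{Si,RS}. Flatness then follows by the usual subdivision of a homotopy.

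Suppose that $R=[H_1,H_2]$ is nonzero on a set of positive measure. Choose an open set $\Omega$ relatively compact in the chart, a function $\psi\in C_c^\infty(\Omega)$ with $\psi\ge0$, and a linear function $\zeta$ of $z$, such that
$$\kappa=\int\psi\,\zeta(R)\,dx>0.$$
For $\delta=1/n$ let $T_i$ be the time $\delta$ flow of $H_i$, and put $\Gamma=T_2^{-1}T_1^{-1}T_2T_1$. Since the fields are Lipschitz, $(\Gamma x-x)/\delta^2$ is uniformly bounded on $\Omega$. It tends to $R(x)$ at each point where both fields are differentiable. By Rademacher's theorem and dominated convergence,
\begin{equation}\label{eq:kappa}
\int\psi(x)\,\zeta(\Gamma x-x)\,dx=(\kappa+o(1))\delta^2.
\end{equation}

Call a move $x\mapsto T_i^{\pm1}x$, $i=1,2$, a {\it step}, and a move $x\mapsto\Gamma x$ a {\it turn}. A {\it chain} is a finite sequence of successive moves whose trajectory lies in $\Omega$. Its {\it gain} is the sum of $\zeta(\Gamma x-x)$ over its turns. Fix $\eta>0$. We claim that, for large $n$, {\it every chain with at most $n$ steps has gain at most $\eta$}. The number of turns is unrestricted.

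Suppose that this fails for infinitely many $n$. Parametrise an offending chain by $I$, giving time $\delta/2$ to each step and sharing the remaining time among the turns. We obtain a lift $x_n$ of a polygonal path $\gamma_n$. Let $\beta_n$ be the path in $B$ which makes the same steps and rests during the turns. It is $2$-Lipschitz and $\delta$-close to $\gamma_n$. Along a subsequence, $x_n(0)$ converges, and $\beta_n$ and $\gamma_n$ converge to the same Lipschitz path. Let $y_n$ be the lift of $\beta_n$ from $x_n(0)$. By stability, $x_n-y_n\to0$ uniformly. The gain equals
$$\zeta(x_n(1)-x_n(0))-\int_0^1\zeta\big(\cL(x_n,\dot\beta_n)\big)\,dt,$$
and the same expression with $y_n$ in place of $x_n$ is zero. Since $|\dot\beta_n|\le2$, the gain tends to zero. This contradiction proves the claim.

Cutting into pieces, we see that a chain with $N$ steps has gain at most $\eta(N\delta+1)$. For $x\in\Omega$ put
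$$u(x)=\sup\,(\mbox{gain}-\eta\delta N),$$
the supremum being over all chains starting at $x$, including the empty one. Then $0\le u\le\eta$. As $\Omega$ is open, $u$ is lower semicontinuous, hence measurable. Put $D_i=u\circ T_i-u$. Adding one move at the beginning of a chain shows that, for large $n$ and on a fixed compact neighbourhood of the support of $\psi$ in $\Omega$,
\begin{equation}\label{eq:bellman}
|D_i|\le\eta\delta,\qquad \zeta(\Gamma x-x)\le u(x)-u(\Gamma x).
\end{equation}

Write $x^0=x$, $x^1=T_1x^0$, $x^2=T_2x^1$, $x^3=T_1^{-1}x^2$ and $x^4=T_2^{-1}x^3=\Gamma x$. Then
$$u(\Gamma x)-u(x)=D_1(x^0)+D_2(x^1)-D_1(x^3)-D_2(x^4).$$
The map $x\mapsto x^j$ moves points by $O(\delta)$ and is bi-Lipschitz with constant $1+O(\delta)$. It therefore carries the measure $\psi\,dx$ to a measure $\psi_j\,dx$ with $\|\psi_j-\psi\|_{L^1}=O(\delta)$. By (\ref{eq:bellman}),
$$\int\psi\,\zeta(\Gamma x-x)\,dx\le\int D_1(\psi_3-\psi_0)\,dx+\int D_2(\psi_4-\psi_1)\,dx\le C\eta\delta^2,$$
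where $C$ does not depend on $\eta$ or $\delta$. For $\eta<\kappa/C$ this contradicts (\ref{eq:kappa}).
\end{proof}

\subsection{} Part (b) is elementary and is in the spirit of \cite{Sc,We}. We include it because it locates the exact threshold.

\begin{proof}[Proof of (b)]
Lifts of piecewise smooth paths are unique, so the end point of a lift is unchanged by reparametrisation and by cancellation of a retraced segment. A null-homotopic piecewise smooth loop can be reparametrised to bound a smooth square. It therefore suffices to consider a smooth map $\varphi:I^2\to B$ and a point $e$ over $\varphi(0,0)$. For a polygonal loop $\lambda$ in $I^2$ based at the origin, let $P(\lambda)$ be the end point of the lift of $\varphi\circ\lambda$ from $e$. We must show that $P(\partial I^2)=e$.

Divide $I^2$ into $4^n$ equal squares. Let $\alpha_n$ be the embedded polygonal arc which starts at the origin and visits their centres in Hilbert's order. These arcs converge uniformly to Hilbert's curve $\alpha$, which is $1/2$-H\"older. Denoting reversal by a bar, we have $P(\alpha_n\bar\alpha_n)=e$.

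Consider a simple loop based at the origin which runs out along one side of $\alpha_n$ and back along the other, very close to $\alpha_n$, and is oriented like $\partial I^2$. It encloses all the centres, so in their complement it is homotopic to $\partial I^2$ as a based loop. Retract each punctured square radially onto its boundary and take a simplicial approximation. We obtain an edge loop $\lambda_n$ of the grid which is $O(2^{-n})$-close to $\alpha_n\bar\alpha_n$ and is homotopic to $\partial I^2$ within the grid. Homotopic edge loops in a graph differ by retraced edges, so $P(\lambda_n)=P(\partial I^2)$.

Both $\varphi\circ\lambda_n$ and $\varphi\circ(\alpha_n\bar\alpha_n)$ converge uniformly to the $1/2$-H\"older path $\varphi\circ(\alpha\bar\alpha)$. Stability at this path gives $P(\partial I^2)=e$.
\end{proof}

\section{Example: a camera following a moving object}

\subsection{} We return to the bundle $SO(3)\to S^2$ of \S\ref{sec:camera}. It is the unit tangent bundle of the sphere, and the rule ``never roll'' is the Levi-Civita connection. The bundle has no continuous section, so the following statement applies to it. It applies equally to the Hopf bundles.

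\begin{corollary}\label{cor:sharp}
Suppose that $B$ is simply connected and $p:E\to B$ has no continuous section.
\begin{enumerate}
\item[(a)] Let $\omega$ be a modulus. A complete connection of class $C^\omega$ stable at all rectifiable paths exists if and only if $\omega(t)/t\to\infty$ as $t\to0$.
\item[(b)] Let $s\ge1$. A complete connection stable at all paths of finite $s$-variation exists if and only if $s<2$.
\end{enumerate}
None of these connections is flat.
\end{corollary}

\begin{proof}
Existence follows from Theorem \ref{thm:main}. If a connection as in (a) or (b) were flat, transporting one point of $E$ along all piecewise smooth paths would define a section, which would be continuous by stability. Since $\omega$ is concave, $\omega(t)/t$ either tends to infinity or is bounded, and in the latter case $C^\omega$ connections are locally Lipschitz. For $s\ge2$ all $1/2$-H\"older paths have finite $s$-variation. Theorem \ref{thm:flat} now gives the two converse statements.
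\end{proof}

\subsection{} {\it Conclusions.}

(1) The camera has a rule, arbitrarily close to ``never roll'', for which a sufficiently small vibration around any given rectifiable motion has a small effect, whatever its frequency. The rule uses only the present state and velocity. It necessarily depends on the roll angle, and it cannot be Lipschitz.

(2) A lifting function defined on all continuous paths, as used in \cite[\S3.4]{FKP}, can extend the lifts of a complete connection only if that connection is flat. On paths of finite $s$-variation with $s<2$ this restriction disappears.

(3) Our construction is qualitative: the tolerated amplitude of the vibration decreases very rapidly with the required accuracy. We do not know whether the relation $s<1/\alpha$ between the two exponents is optimal for $1/2<\alpha<1$. Theorem \ref{thm:flat} concerns connections, and we make no claim about affine mechanisms with $\cL(e,0)\ne0$.

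\section{Appendix: Proof of Lemma \ref{lm:step}}

A connection can be made tangent to several walls at once if their vertical differentials are independent. The main task is to achieve this with bounds which do not depend on $r$ and $h$. The argument is related to Thurston's jiggling \cite{Th}, and the use of a bounded number of colours follows Donaldson \cite{Don}.

Put $\theta=r^2/h$; note that $r\le\theta$. All constants, including those in the symbols $O(\cdot)$, depend only on $A,\cW,K$ and the fixed embeddings. We decrease $\theta_0$ finitely many times without comment. Everything takes place in a fixed compact neighbourhood of $K$. Only finitely many walls of $\cW$ meet it, and we call them {\it old}.

\subsection{Boxes and new walls} For $e=(b,z)$ and $e'=(b',z')$ in $E$ put
$$w_e(e')=z'-z-A(e)(b'-b),\qquad \rho(e,e')=\max\Big\{\frac{|b'-b|}r,\frac{|w_e(e')|}h\Big\}.$$
For bounded $\lambda$, the box $Q(e,\lambda)=\{e'\in E;\ \rho(e,e')\le\lambda\}$ is compact of diameter $O(r)$. For a third point $e''=(b'',z'')$ we have
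\begin{equation}\label{eq:cocycle}
w_e(e'')=w_e(e')+w_{e'}(e'')+(A(e')-A(e))(b''-b').
\end{equation}
For points at mutual distances $O(r)$ the last term is $O(r^2)$. On such points $\rho$ is therefore symmetric and satisfies the triangle inequality, up to errors $O(\theta)$.

Choose {\it centres} $c_1,c_2,\ldots\in K$ successively, with $\rho(c_i,c_j)\ge1$ for $i<j$, for as long as possible. The process stops by compactness, and each $e\in K$ then satisfies $\rho(c,e)<1$ for some centre $c$. A box $Q(c,9)$ contains $O(1)$ centres. Indeed, by (\ref{eq:cocycle}) the map $e\mapsto((p(e)-p(c))/r,\,w_c(e)/h)$ sends them to a $1/2$-separated subset of a fixed cube.

To each centre $c$ we attach $2\nu$ {\it new} walls
$$f(e)=\langle u,w_c(e)\rangle-ah,\qquad W=Q(c,3)\cap f^{-1}(0).$$
There is one for each vector $u_0$ which is plus or minus a standard basis vector of $\R^\nu$. Its parameters $(u,a)$ will be chosen in the Euclidean ball of radius $\kappa$ around $(u_0,2)$. The constant $\kappa>0$ is so small that, for all choices, the polytope $P_c\subset\R^\nu$ given by the $2\nu$ inequalities $\langle u,w\rangle\le a$ satisfies
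\begin{equation}\label{eq:polytope}
\{|w|\le1\}\subset{\rm int}\,P_c,\qquad P_c\subset\{|w|<3\}.
\end{equation}
The functions of all walls, old and new, have first and second derivatives $O(1)$. We shall denote a wall by its function.

\subsection{Rescaled jets} Put
$$j_ef=(d^V_ef,\ f(e)/h)\in V_e^*\oplus\R.$$
Say that a wall is {\it near} a centre $c$ if it is old and meets $Q(c,6)$, or if it is new and its centre lies in $Q(c,9)$. There are $O(1)$ such walls. We claim that for $f$ near $c$ and $e\in Q(c,6)$,
\begin{gather}
df(\cL_A(e,X))=O(r)|X|,\label{eq:almost}\\
j_ef=O(1),\qquad j_ef=\Theta_e(j_cf)+O(\theta),\label{eq:jets}
\end{gather}
where $\Theta_e:V_c^*\oplus\R\to V_e^*\oplus\R$ is a linear isomorphism, independent of $f$, with $\Theta_e$ and $\Theta_e^{-1}$ of norm $O(1)$.

The linear form in (\ref{eq:almost}) has derivative $O(1)$ with respect to $e$. It vanishes on the wall if $f$ is old, and at the centre of the wall if $f$ is new. In both cases it vanishes at a point within $O(r)$ of $e$, which proves (\ref{eq:almost}).

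Let $X$ be the orthogonal projection of $p(e)-p(c)$ to $T_{p(c)}B$. Then
$$e-c=\cL_A(c,X)+(0,w_c(e))+O(r^2).$$
The vector $e-c$ is within $O(r^2)$ of $T_cE$. Hence so is $(0,w_c(e))$, and it follows that $w_c(e)$ is within $O(r^2)$ of its orthogonal projection $v_e\in V_c$. Note that $v_e=O(h)$. Taylor's formula and (\ref{eq:almost}) give
$$f(e)/h=f(c)/h+d^V_cf(v_e/h)+O(\theta).$$
For an old wall, applying this at a point of the wall shows that $f(c)=O(h)$. For a new wall the same bound follows from the definition. Finally, $d^V_ef=d^V_cf\circ\pi_e+O(r)$, where the orthogonal projection $\pi_e:V_e\to V_c$ is within $O(r)$ of an isometry. This proves (\ref{eq:jets}) with
$$\Theta_e(\xi,t)=(\xi\circ\pi_e,\ t+\xi(v_e/h)).$$

\subsection{General position} Let $G$ be the union of the boxes $Q(c,4)$ over all centres. For $e\in G$ let $\Sigma(e)$ consist of the old walls meeting $Q(e,1)$ and of the new walls whose centre $c$ satisfies $e\in Q(c,4)$. Membership in $\Sigma(e)$ does not depend on the parameters $(u,a)$. If $e\in Q(c,4)$, all walls of $\Sigma(e)$ are near $c$.

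Colour the new walls with colours $1,\dots,m$, where $m$ is a constant, so that distinct walls of the same colour have disjoint boxes $Q(c,4)$. This is possible because each such box meets $O(1)$ others. Give the old walls the colour $0$. For a set $J$ of walls let $\vol_e(J)$ be the Euclidean norm of $\bigwedge_{f\in J}j_ef$, with $\vol_e(\emptyset)=1$. We shall choose the parameters colour by colour so that, for constants $\tau_l>0$,
\begin{equation}\label{eq:vol}
\vol_e(J)\ge\tau_l
\end{equation}
whenever $e\in G$ and $J\subset\Sigma(e)$ consists of at most $q+1$ walls, all of colours $\le l$.

Let $l=0$. For small $r$, the vertical differentials at $e$ of any set of old walls meeting $Q(e,1)$ span a volume bounded below. Otherwise, letting $r\to0$ and passing to a subsequence, we would find a common point of some old walls at which their vertical differentials are dependent. The volume spanned by the jets is at least as large, so (\ref{eq:vol}) holds.

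Let $l\ge1$, and let $f$ be a wall of colour $l$ with centre $c$. Consider the sets $J$ of at most $q$ walls which are near $c$ and have colours $<l$. There are $O(1)$ of them. The jets at $c$ of each such set span a proper subspace of the $(q+1)$-dimensional space $V_c^*\oplus\R$. As $(u,a)$ varies, the jet $j_cf=(\langle u,\cdot\rangle|_{V_c},-a)$ fills a ball of radius $\kappa$. By comparing volumes, we can choose it at distance at least a constant $\kappa'>0$ from all these subspaces. Do this for each wall of colour $l$.

A set $\Sigma(e)$ contains at most one wall $f$ of colour $l$. Let $c$ be its centre, and let $J\subset\Sigma(e)$ consist of at most $q$ walls of smaller colours. Using (\ref{eq:jets}) twice, we get, for a constant $C$,
\begin{align*}
\vol_c(J)&\ge\tau_{l-1}/C-C\theta,\\
\vol_c(J\cup\{f\})&\ge\kappa'\vol_c(J),\\
\vol_e(J\cup\{f\})&\ge\vol_c(J\cup\{f\})/C-C\theta.
\end{align*}
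For small $\theta$ this proves (\ref{eq:vol}) for $l$ and completes the induction.

Put $\tau=\tau_m$. If $|f(e)|\le\sigma h$, then $j_ef$ differs from $(d^V_ef,0)$ by at most $\sigma$. The jets are bounded, and any $q+1$ covectors on $V_e$ are dependent. Hence (\ref{eq:vol}) implies, for a small constant $\sigma>0$:

\medskip
$(*)$ {\it For $e\in G$, at most $q$ walls $f\in\Sigma(e)$ satisfy $|f(e)|\le\sigma h$, and their vertical differentials at $e$ span a volume at least $\tau/2$.}
\medskip

If $e$ lies on a new wall, all walls through $e$ belong to $\Sigma(e)$. Thus $\cW$ together with the new walls is a wall system, which we call $\cW'$.

\subsection{The new connection} Let $Y$ be the union of the new walls, and let $\sigma'>0$ be a small constant. Take a maximal $(\sigma'h/4)$-separated set of points $y_k\in Y$, and let $U_k\subset E$ be the open ball of radius $\sigma'h$ around $y_k$. These balls have multiplicity $O(1)$. There are smooth functions $\chi_k:E\to[0,1]$, compactly supported in $U_k$, with $d\chi_k=O(1/h)$ and $\sum\chi_k=1$ on $Y$.

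Let $J_k$ be the set of walls, old and new, which meet $U_k$. If $\sigma'$ is small enough, then $U_k\subset Q(y_k,1)$, and $U_k\subset Q(c,4)$ for the centre $c$ of every new wall in $J_k$. Moreover $|f(y_k)|\le\sigma h$ for all $f\in J_k$. So $J_k\subset\Sigma(y_k)$, and $(*)$ applies at $y_k$. Since $U_k$ has diameter $O(h)$, the vertical differentials of the walls in $J_k$ span a volume bounded below by a positive constant throughout $U_k$. Inverting their Gram matrix, we obtain smooth vertical vector fields $\xi_{k,f}$ on $U_k$, for $f\in J_k$, which have $C^1$ norm $O(1)$ and satisfy
$$df(\xi_{k,f})=1,\qquad df'(\xi_{k,f})=0\quad\mbox{for all other walls } f'\in J_k.$$
Define $A'$ by
$$\cL_{A'}(e,X)=\cL_A(e,X)-\sum_k\chi_k(e)\sum_{f\in J_k\ \rm new}df(\cL_A(e,X))\,\xi_{k,f}(e).$$

Let $e$ lie on a wall $f$. Then $f\in J_k$ whenever $\chi_k(e)\ne0$. If $f$ is old, $df$ annihilates both $\cL_A(e,X)$ and the correction. If $f$ is new, then
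$$df(\cL_{A'}(e,X))=\Big(1-\sum_k\chi_k(e)\Big)\,df(\cL_A(e,X))=0.$$
Thus $A'$ is tangent to $\cW'$. By (\ref{eq:almost}) the correction has size $O(r)$ and derivative $O(r/h+1)=O(r/h)$. It is supported in a fixed compact set, near which small intrinsic and ambient distances are comparable. This proves (a).

\subsection{Confinement} Let $x=(\gamma,z)$ be as in (b), put $e=x(t_0)$, and take a centre $c$ with $\rho(c,e)<1$. Then $|\gamma(t)-p(c)|<2r$ for all $t\in[t_0,t_1]$. By (\ref{eq:polytope}), the path $w_c(x(t))/h$ starts in the interior of $P_c$.

Suppose that it reaches $\partial P_c$, for the first time at $t_*$. Then $x(t_*)$ lies on a new wall $(f,W)$ with centre $c$, and $\rho(c,x(t_*))<3$. Hence $W$ coincides with $E\cap f^{-1}(0)$ near $x(t_*)$. By the non-crossing property, $f(x(t))=0$ also shortly before $t_*$, contrary to the choice of $t_*$.

Therefore $|w_c(x(t))|<3h$ throughout, and (\ref{eq:cocycle}) gives
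$$|w_e(x(t))|\le3h+h+O(r^2)\le5h.$$
This is (\ref{eq:conf}), and Lemma \ref{lm:step} is proved. \qed

\begin{thebibliography}{FKP}

\bibitem[dH]{dH} M. del Hoyo, \textit{Complete connections on fiber bundles}, Indag. Math. 27 (2016), 985--990.

\bibitem[Don]{Don} S.K. Donaldson, \textit{Symplectic submanifolds and almost-complex geometry}, J. Differential Geom. 44 (1996), 666--705.

\bibitem[Dos]{Do} H. Doss, \textit{Liens entre \'equations diff\'erentielles stochastiques et ordinaires}, Ann. Inst. H. Poincar\'e B 13 (1977), 99--125.

\bibitem[FKP]{FKP} M. Farber, S. Kurz and M. Pillin, \textit{Autonomous motion in changing environment, fibrations and reaction mechanisms}, arXiv:2511.11042.

\bibitem[FO]{FO} P. Friz and H. Oberhauser, \textit{Non-standard approximations of the It\^o-map}, arXiv:0808.0337.

\bibitem[FV]{FV} P. Friz and N. Victoir, \textit{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.

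\bibitem[KP]{KP} M.A. Krasnosel'ski\u\i\ and A.V. Pokrovski\u\i, \textit{Systems with Hysteresis}, Springer, 1989.

\bibitem[Ly]{Ly} T. Lyons, \textit{Differential equations driven by rough signals (I): an extension of an inequality of L.C. Young}, Math. Res. Lett. 1 (1994), 451--464.

\bibitem[Na]{Na} J. Nash, \textit{$C^1$ isometric imbeddings}, Ann. of Math. 60 (1954), 383--396.

\bibitem[RS]{RS} F. Rampazzo and H.J. Sussmann, \textit{Commutators of flow maps of nonsmooth vector fields}, J. Differential Equations 232 (2007), 134--175.

\bibitem[Sc]{Sc} J.W. Schlesinger, \textit{On transitive translation functions}, Proc. Amer. Math. Soc. 9 (1958), 507--510.

\bibitem[Si]{Si} S. Simi\'c, \textit{Lipschitz distributions and Anosov flows}, Proc. Amer. Math. Soc. 124 (1996), 1869--1877.

\bibitem[Su]{Su} H.J. Sussmann, \textit{On the gap between deterministic and stochastic ordinary differential equations}, Ann. Probab. 6 (1978), 19--41.

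\bibitem[Th]{Th} W. Thurston, \textit{The theory of foliations of codimension greater than one}, Comment. Math. Helv. 49 (1974), 214--231.

\bibitem[Tu]{Tu} S. T\"ureli, \textit{The ball-box theorem for a class of non-differentiable tangent subbundles}, arXiv:1606.00628.

\bibitem[We]{We} D.C. West, \textit{A remark on transitivity in bundles}, Proc. Amer. Math. Soc. 18 (1967), 885--888.

\bibitem[Ya]{Ya} L. Yao, \textit{The Frobenius theorem for log-Lipschitz subbundles}, arXiv:2004.07288.

\end{thebibliography}
\end{document}
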